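\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Jac}{\mathrm{Jac}}

\begin{document}

\title[Individual principal angles]{Eigenvector dynamics: individual principal
angles and the hard edge of the overlap matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Add $\varepsilon\le1$ times a GOE matrix to an $N\times N$ symmetric matrix with
regularly spaced eigenvalues. We compare the span of the first $P$ initial
eigenvectors, with $P$ in the bulk, to the span of the first $P+m$ perturbed ones.
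Put $n=N\varepsilon^2$ and $r=m+k\le cN$. We show that the $k$th largest principal
angle has a tangent of order $\sqrt{n/r}+n/r$, provided $n$ or $r$ is large compared
with the number of levels over which the spacing is regular. When $m$ is fixed and
$n$ is much larger than this number, the smallest singular values of the overlap
matrix, multiplied by a deterministic factor of order $n$, converge to the hard edge
law of a real Gaussian matrix. Both results extend to interior spectral windows if
$\varepsilon$ is bounded below. For $r\gg n$ we treat windows at all $\varepsilon\le1$,
and sub-Gaussian Wigner perturbations of a diagonal matrix. There we prove the
inverse square tail conjectured by Allez and Bouchaud, with its constant, and we
correct their equation for the limiting spectrum.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The eigenvalues of a large symmetric matrix ${\bf H}_0$ respond mildly to a small
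perturbation $\varepsilon{\bf P}$. An individual eigenvector does not, since it mixes
with its neighbours once the entries of the perturbation reach the level spacing.
For a random ${\bf P}$ of size $N$ and norm of order one, this happens at
$\varepsilon\approx N^{-1/2}$. Beyond that point it is natural to follow a whole
spectral subspace.

In applications one often needs to know what happens to the worst direction of this
subspace. For non-interacting fermions, one asks how many levels of a new Hamiltonian
are needed to represent \emph{every} orbital of the old Fermi sea. In principal
component analysis, one asks how many additional noisy components must be kept so
that \emph{no} direction of the true leading space is missed. Both questions concern
the largest principal angles between two subspaces, and in both there may be no
spectral gap at the cut.

Allez and Bouchaud \cite{AB1} formulated the problem through the $Q\times P$ matrix
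${\bf G}$ of overlaps between $Q$ perturbed and $P$ initial eigenvectors, whose
singular values are the cosines of the principal angles. In the Gaussian Orthogonal
Ensemble (GOE) they used perturbation theory to obtain the mean logarithm of the
singular values and an equation for their density. They argued that these formulas
persist for $N^{-1/2}\ll\varepsilon\ll1$ if the target window exceeds the initial one
by a fixed margin $\delta$, and they conjectured an inverse square tail for small
$\delta$. In \cite{AB2} they computed the mean squared entries of ${\bf G}$ at fixed
$\varepsilon$ and used them to rederive the first formula.

Much more is now known about individual overlaps, including their distribution
\cite{Ben} and optimal upper bounds \cite{CEHK}. These results do not locate the
singular values of ${\bf G}$. In operator norm, the Davis--Kahan theorem \cite{DK}
requires $\delta\gtrsim\varepsilon$, and its refinements \cite{JW,TrV} assume a gap of
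some kind. For weakly disordered Schr\"odinger operators, Black, Drogin and
Hern\'andez \cite{BDH} control smooth spectral projections down to the scale
$\varepsilon^2$, up to logarithms. Universality of the smallest singular value is
known for matrices with independent entries \cite{TV} and for sums with a Haar
invariant term \cite{CL}. The matrix ${\bf G}$ is of neither type.

We study the angles one at a time, on both sides of the scale $\varepsilon^2$. Suppose
that ${\bf H}_0$ has regularly spaced eigenvalues, that ${\bf P}$ is in the GOE, and
that the spectrum is cut at one point of the bulk. Put $n=N\varepsilon^2$ and $m=Q-P$.
For $m+k\le cN$, and $n$ or $m+k$ large enough, the $k$th largest angle satisfies
\[
\tan\theta_k\asymp\sqrt{\frac n{m+k}}+\frac n{m+k}.
\]
The first term is the perturbative one, and it holds on the optimal range
$m+k\gtrsim n$ with no logarithmic loss. The second term describes angles close to
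$\pi/2$, which perturbation theory does not see. Thus $m\asymp N\varepsilon^2$
additional eigenvectors are necessary and sufficient to keep all directions within a
given angle. For fixed $m$ we also identify the limit law of the largest angles, up
to one deterministic scale factor. With two cuts, these results hold when
$\varepsilon$ is bounded below, and the perturbative ones hold without that
restriction.

Section \ref{results} sets up the model and states the theorems. Section \ref{pert}
develops a perturbation theory that needs no gap. It also shows that the density
equation of \cite{AB1} has to be modified. Section \ref{goe} treats the large angles
by comparing them with the angles between uniformly random subspaces. Section
\ref{conclusion} lists what remains open, and three computations are left to the
appendices.

\section{The overlap matrix and the main results}\label{results}

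Fix $\alpha\in(0,1/10)$ and $A\ge1$. The positive constants $c,C$ depend only on
$\alpha$ and $A$. Let
\[
{\bf H}_1={\bf H}_0+\varepsilon{\bf P},\qquad {\bf P}=X/\sqrt N,\qquad 0<\varepsilon\le1 .
\]
Here ${\bf H}_0$ is deterministic and diagonal. The matrix $X$ is a \emph{Wigner
matrix}: it is real symmetric, its entries on and above the diagonal are independent
and centred with sub-Gaussian norm at most $A$, and those above the diagonal are
identically distributed with variance $1$. In the GOE the entries are Gaussian, with
variance $2$ on the diagonal, and taking ${\bf H}_0$ diagonal is no restriction.

We measure energies in units of the level spacing:
\[
\Lambda=N{\bf H}_0=\operatorname{diag}(\lambda_1\le\dots\le\lambda_N),\qquad
H=N{\bf H}_1=\Lambda+\sqrt n\,X,\qquad n=N\varepsilon^2 .
\]
Throughout the paper we assume that, for some $\ell\ge1$,
\begin{equation}\label{reg}
A^{-1}|i-j|\le|\lambda_i-\lambda_j|\le A|i-j|
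\quad\text{if } \alpha N\le j\le(1-\alpha)N \text{ and } |i-j|\ge\ell .
\end{equation}
The quantiles of the semicircle law satisfy this with $\ell=1$. In the model of
\cite{AB1}, ${\bf H}_0$ is an independent GOE matrix. By rigidity \cite{EYY},
\eqref{reg} then holds with probability tending to one for $\ell=N^\gamma$ and any
$\gamma>0$, and our results apply conditionally on ${\bf H}_0$.

Let $\phi_i^0$ and $\phi_i^1$ be orthonormal eigenvectors of $\Lambda$ and $H$, in
increasing order of the eigenvalues, the $\phi_i^0$ being the coordinate vectors. For
a set $S$ of indices, $\Pi^0_S$ and $\Pi^1_S$ are the corresponding projectors. Let
$V_0$ and $V_1$ be the ranges of $\Pi^0_I$ and $\Pi^1_J$, where
\[
I=(p_-,p_+],\qquad J=(p_--m_-,\,p_++m_+],\qquad P=|I|\ge\alpha N,\qquad m=m_-+m_+ .
\]
There is either \emph{one boundary}, meaning $p_-=m_-=0$, or there are \emph{two
boundaries}, in which case we assume $m_\pm\ge\alpha m$. All endpoints of $I$ and $J$,
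except $0$ in the first case, lie in $[2\alpha N,(1-2\alpha)N]$. Moving them by up to
$\alpha N/4$ affects only the constants, a fact we use freely.

The overlap matrix is ${\bf G}=(\langle\phi_j^1|\phi_i^0\rangle)_{j\in J,\,i\in I}$. We
list its singular values in \emph{increasing} order and write $s_k=\cos\theta_k$, so
that $\theta_1$ is the largest angle. We denote by $\sigma_k$ and $\sigma_k^\uparrow$
the $k$th largest and $k$th smallest singular values of a matrix. Then
$\sin\theta_k=\sigma_k((1-\Pi_J^1)\Pi^0_I)$. Some statements require that
\begin{equation}\tag{$\star$}\label{star}
\text{there is one boundary, or } \varepsilon\ge\alpha .
\end{equation}

\begin{theorem}\label{order}
Let $X$ be in the GOE and assume \eqref{star}. Let $k\ge1$ and $r=m+k$ satisfy
$r\le cN$ and $\max(n,r)\ge C\ell$. For every $u\ge2$, with probability at least
$1-u^{-r}-Ce^{-c\max(n,r)}$,
\[
\boxed{\ \frac1{Cu}\Big(\sqrt{\frac nr}+\frac nr\Big)\le\tan\theta_k\le
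Cu\Big(\sqrt{\frac nr}+\frac nr\Big).\ }
\]
The lower bound does not require \eqref{star}. If $r\ge Cn$, both bounds hold
without \eqref{star} and for every Wigner matrix $X$.
\end{theorem}

Let $Y$ be a standard real Gaussian matrix of size $(a+m)\times a$, with $m$ fixed.
As $a\to\infty$, the variables $\sqrt a\,\sigma_k^\uparrow(Y)$ converge jointly in law
\cite[Theorem 1]{RR}. Call the limits $\xi_k^{(m)}$. For $m=0$ one has
$\Prob(\xi^{(0)}_1>x)=e^{-x-x^2/2}$ \cite{Ed}.

\begin{theorem}\label{hard}
Let $X$ be in the GOE and assume \eqref{star}. Let $N\to\infty$ with $m$ fixed and
$n/\ell\to\infty$. There are deterministic $\gamma_N\in[cn,Cn]$ such that, for every
fixed $k$,
\[
(\gamma_Ns_1,\dots,\gamma_Ns_k)\longrightarrow(\xi_1^{(m)},\dots,\xi^{(m)}_k)
\quad\text{in law}.
\]
In particular $\Prob(\gamma_Ns_1>x)\to e^{-x-x^2/2}$ for $x\ge0$ when ${\bf G}$ is square.
\end{theorem}

The last theorem concerns the small angles. First order perturbation theory gives
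the amplitudes $Z_{ji}=\sqrt n\,X_{ji}/(\lambda_j-\lambda_i)$. For an integer $h$, let
$Z_h$ be the matrix of those with $i\in I$ and with $j$ outside the interval obtained
by moving each boundary of $J$ outwards by $h$.

\begin{theorem}\label{small}
Let $X$ be a Wigner matrix, with one or two boundaries.

\noindent(i) If $\max(\ell,Cn)\le h\le\alpha m/2$, then with probability at least
$1-Ce^{-ch}$, for all $k$,
\[
\sigma_k(Z_h)-\frac{Cn}{\sqrt{mh}}\le\sin\theta_k\le\sigma_k(Z_{-h})+\frac{Cn}{\sqrt{mh}} .
\]

\noindent(ii) Let $\max(n,m,\ell)\ll k\ll N$. Suppose that at each boundary
$\lambda_{p_\pm+j}-\lambda_{p_\pm}=j/\rho_\pm+o(k)$ uniformly in $|j|\le bk$, for every
fixed $b$. Put $\rho_-=0$ if there is one boundary. Then
\[
\frac kn\,\sin^2\theta_k\longrightarrow\rho_-^2+\rho_+^2\quad\text{in probability}.
\]
\end{theorem}

For ${\bf H}_0$ in the GOE, the hypothesis of (ii) follows from rigidity, and
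$\rho_\pm$ are the values of the semicircle density at the boundaries. Consider the
matrix ${\bf\Sigma}=\varepsilon^{-2}(1-{\bf G}^T{\bf G})$ of \cite{AB1}. Part (ii) says
that it has asymptotically $N(\rho_-^2+\rho_+^2)/s$ eigenvalues above $s$, in the range
$1\ll s\ll\min(\varepsilon^{-2},N/m,N/\ell)$. This is the integrated form of the
$s^{-2}$ tail conjectured in \cite[Section 3.3]{AB1}.

\section{Perturbation theory without a gap}\label{pert}

In this section $X$ is a Wigner matrix.

\subsection{Compressing the spectrum}

An increasing function of a matrix has the same eigenvectors as the matrix itself.
We choose a bounded function that resolves only $r$ levels around the cut. It turns
the perturbation into one of norm $\sqrt{n/r}$. We write $F[x,y]$ for the divided
difference of $F$.

\begin{lemma}\label{arctan}
Let $q\in[\alpha N,(1-\alpha)N]$ and $r\ge\max(\ell,Cn)$ be integers. Put
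\[
\kappa=\sqrt{n/r},\qquad F(x)=\arctan\frac{x-\lambda_q}r,\qquad
\dot F_{ij}=\sqrt n\,X_{ij}\,F[\lambda_i,\lambda_j].
\]
There is a deterministic real number $\chi$ such that $F_0=F(\Lambda)$ and
$F_1=F(H+\chi)$ satisfy, with probability at least $1-Ce^{-cr}$,
\[
\|\dot F\|\le C\kappa,\qquad \|F_1-F_0-\dot F\|\le C\kappa^2 .
\]
\end{lemma}

The proof is in Appendix \ref{appA}. We combine the lemma with the inequality behind
\cite{DK}: if $B,B'$ are symmetric and $B'\le\beta<\beta+g\le B$, then
\begin{equation}\label{syl}
\|Y\|\le g^{-1}\|BY-YB'\|.
\end{equation}
By \eqref{reg}, the eigenvalues of $F_0$ with indices $q$ and $q+r$ differ by at least
$\arctan(1/A)$. By Weyl's inequality, the eigenvalues of $F_1$ are within $C\kappa$ of
those of $F_0$. Moreover $(F(\lambda_j)-F(\lambda_i))Z_{ji}=\dot F_{ji}$. Hence, on the
event of the lemma,
\begin{equation}\label{three}
\|\Pi^1_{\ge q+r}\Pi^0_{\le q}\|+\|\Pi^0_{\ge q+r}\Pi^1_{\le q}\|
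+\|\Pi^0_{\ge q+r}Z\,\Pi^0_{\le q}\|\le C\sqrt{n/r}.
\end{equation}
The mirror images, with the index sets $\{\le q-r\}$ and $\{\ge q\}$, hold as well. The
bound on the third term is homogeneous in $n$, so it needs only $r\ge\ell$.

\subsection{Comparison with the first order matrix}

We prove Theorem \ref{small}(i). Write $Z_{-h}=Z^++Z^-$, according to whether the row
lies above or below $I$. Put $\Pi^1=\Pi^1_{>p_++m_+}$ and $\Pi^0=\Pi^0_{>p_++m_+-h}$.
Apply Lemma \ref{arctan} with $q=p_+$ and $r=m_+-h\ge\alpha m/2$. Since
$F_0Z^+-Z^+F_0=\Pi^0\dot F\,\Pi^0_I$, the matrix $Y=\Pi^1(\Pi_I^0-Z^+)$ satisfies
\[
F_1Y-YF_0=\Pi^1\Big[(1-\Pi^0)\dot F\,\Pi_I^0+(F_1-F_0-\dot F)\Pi^0_I-(F_1-F_0)Z^+\Big].
\]
By \eqref{three}, $\|\Pi^1(1-\Pi^0)\|\le C\sqrt{n/h}$ and $\|Z^\pm\|\le C\sqrt{n/m}$. So
\eqref{syl} gives $\|Y\|\le Cn/\sqrt{mh}$. Also
$\|\Pi^1Z^-\|\le\|\Pi^1\Pi^0_{\le p_+}\|\,\|Z^-\|\le Cn/m$. The same argument applies at
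the lower boundary, and therefore
\begin{equation}\label{lin}
(1-\Pi^1_J)\Pi_I^0=(1-\Pi_J^1)Z_{-h}+O\big(n/\sqrt{mh}\big)
\end{equation}
in operator norm. The upper bound follows.

For the lower bound, multiply \eqref{lin} on the left by the coordinate projector
$\Pi$ on the rows of $Z_h$. We have $\Pi Z_{-h}=Z_h$, and
$\|\Pi\,\Pi^1_J\|\le C\sqrt{n/h}$ by \eqref{three}. The right side thus becomes
$Z_h+O(n/\sqrt{mh})$. \qed

\subsection{Order of the small angles}\label{smallorder}

We prove Theorem \ref{order} when $r=m+k\ge C_0n$, for a large constant $C_0$. All
the estimates hold with probability at least $1-Ce^{-cr}$.

Move each boundary of $J$ outwards by $\lfloor(k-1)/2\rfloor$. This changes
$(1-\Pi_J^1)\Pi_I^0$ by a matrix of rank less than $k$, and the new margins are at
least $\alpha r/2$. By \eqref{three}, $\sin\theta_k\le C\sqrt{n/r}\le1/2$.

Conversely, let $R=Kr$ for a large fixed integer $K$. Enlarge each margin to $2R$,
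which can only decrease $\theta_k$, and apply Theorem \ref{small}(i) with
$h=\lfloor\alpha R\rfloor$. The matrix $Z_h$ contains the block $B$ with rows
$(p_++3R,p_++4R]$ and columns $(p_+-R,p_+]$. By \eqref{reg} and Bernstein's inequality,
$\|B\|_\HS^2\ge cn$. By \eqref{three}, $\|B\|^2\le Cn/R$. Neither constant depends on $K$,
so
\[
R\,\sigma_r(B)^2\ge\|B\|_\HS^2-r\|B\|^2\ge cn-Cn/K\ge cn/2 .
\]
Since $k\le r$, we get $\sin\theta_k\ge c\sqrt{n/R}-Cn/R\ge c'\sqrt{n/r}$. \qed

\subsection{Full distribution of the singular values}

Theorem \ref{small}(ii) is proved in Appendix \ref{appB}. Here we record what part
(i) gives for a fixed margin. Suppose that the spectral measure of ${\bf H}_0$
converges to a density $\rho$, and that the energy intervals corresponding to $I$
and $J$ converge to $\mathcal I$ and $\mathcal J$. Suppose also that $m\ge\alpha N$,
that $\ell=o(N)$, and that $\varepsilon\to0$ at any rate.

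Choose $h$ with $\max(n,\ell)\ll h\ll N$. The error in (i) is $o(\varepsilon)$, and
$Z_{\pm h}-Z_0$ has rank $o(N)$. So ${\bf\Sigma}$ has the same limiting spectrum as
$\varepsilon^{-2}Z_0^TZ_0$. This is the Gram matrix of independent entries with the
bounded continuous variance profile $N^{-1}(x-y)^{-2}$, where $x\in\mathcal I$ and
$y\notin\mathcal J$. By Girko's theorem on such matrices (see \cite{HLN}), its spectral
measure converges in probability to a deterministic law. The Stieltjes transform of
the limit is $\langle g(\cdot,z)\rangle$, where $\langle\cdot\rangle$ is the average for
$\rho$ conditioned on $\mathcal I$, and
\begin{equation}\label{girko}
\frac1{g(x,z)}=z-\int_{\mathcal J^c}\frac{\rho(y)\,dy}{(x-y)^2}
\Big(1-\int_{\mathcal I}\frac{g(x',z)\rho(x')\,dx'}{(x'-y)^2}\Big)^{-1}.
\end{equation}

This differs from the boxed equation of \cite[Section 3.2]{AB1}. To see it, put
\[
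f(x)=\int_{\mathcal J^c}\frac{\rho(y)\,dy}{(x-y)^2},\qquad
v(y)=\int_{\mathcal I}\frac{\rho(x)\,dx}{(x-y)^2}.
\]
Expanding \eqref{girko} at $z=\infty$ shows that the limit has variance
\[
\frac{\int_{\mathcal J^c}v^2\rho}{\int_{\mathcal I}\rho}+\langle f^2\rangle-\langle f\rangle^2 .
\]
The boxed equation gives only the first term. The remainder is positive, because $f$
is strictly convex on $\mathcal I$. The derivation in \cite{AB1} treats the rank one
terms of $Z_0^TZ_0$ as free, although their vectors are not isotropic. The second
moment computed directly in Appendix B of that paper agrees with \eqref{girko}.

\section{The largest angles in the GOE}\label{goe}

From now on $X$ is in the GOE. The idea that eigenvectors are nearly invariant under
rotations inside a narrow energy window is familiar from work on thermalization,
see for instance \cite{FK}. We turn it into a pair of stochastic inequalities.

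\subsection{Elimination of the distant levels}

Split $\R^N=F_-\oplus W\oplus F_+$ into coordinate subspaces, so that $V_0=F_-\oplus U$
with $U\subset W$. Put $a=\dim U$ and $d=\dim W\ge a+m$. Let $\tau\le1$ be the largest
number such that
\[
\dist(f,V_1^\perp)\ge\tau|f|\ \text{ on }F_-,\qquad \dist(f,V_1)\ge\tau|f|\ \text{ on }F_+ .
\]
The law of $V_1$ has a density on the Grassmannian. Hence, almost surely, $\tau>0$ and
${\bf G}$ is injective. Writing $\Pi_E$ for the projector on a subspace $E$, define
\[
\widehat V=\Pi_W(V_1\cap F_-^\perp),\qquad \widehat G=\Pi_{\widehat V}|_U:U\to\widehat V,\qquad
\hat s_k=\sigma_k^\uparrow(\widehat G).
\]
For $y\in V_1\cap F_-^\perp$ we have $|\Pi_Wy|=\dist(y,F_+)\ge\tau|y|$. In particular
$\dim\widehat V=a+m$.

For $w\in W$, let $\Gamma w$ be the vector $f\in F_-$ that minimizes $|\Pi_{V_1}(w-f)|$.
Then $\|\Gamma\|\le1/\tau$. Define quadratic forms on $W$ and on $\widehat V$ by
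\[
\mathsf A(w)=|w|^2+|\Gamma w|^2,\qquad
\mathsf B(\Pi_Wy)=|y|^2\quad(y\in V_1\cap F_-^\perp).
\]
Their eigenvalues lie in $[1,2\tau^{-2}]$. Extend $R\in O(W)$ by the identity on
$F_\pm$. Replacing $H$ by $RHR^T$ leaves $\tau$ unchanged, and it replaces
$\widehat V,\mathsf A,\mathsf B$ by $R\widehat V$, $\mathsf A\circ R^T$, $\mathsf B\circ R^T$.

\begin{lemma}\label{elim}
For $k\le a$,
\begin{equation}\label{elim1}
\tfrac13\tau^2\hat s_k\le s_k\le\hat s_k .
\end{equation}
Write $\widehat Gx_k=\hat s_ky_k$ for the singular vectors, and let $\zeta\le1/2$. Suppose
that $\mathsf A$ is within a factor $1\pm\zeta$ of $\beta_1|\cdot|^2$ on
$\operatorname{span}(x_1,\dots,x_K)$, and that $\mathsf B$ is within a factor $1\pm\zeta$ of
$\beta_2|\cdot|^2$ on $\operatorname{span}(y_1,\dots,y_K)\oplus\ker\widehat G^T$. Then, for
$k\le K$,
\begin{equation}\label{elim2}
\frac1{s_k}=(1+O(\zeta))\frac{\sqrt{\beta_1\beta_2}}{\hat s_k}
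+O\Big(\frac1{\tau^2\hat s_K}\Big).
\end{equation}
\end{lemma}

\begin{proof}
The space $V_1$ is the orthogonal sum of $\Pi_{V_1}F_-$ and $V_1\cap F_-^\perp$. So for
$f\in F_-$ and $x\in U$,
\[
|{\bf G}(f+x)|^2=|\Pi_{V_1}(f+\Gamma x)|^2+\langle\widehat Gx,\mathsf B^{-1}\widehat Gx\rangle .
\]
This form is block diagonal in the variables $(f+\Gamma x,x)$. Inverting it gives
\[
({\bf G}^T{\bf G})^{-1}=M+(1-\Gamma)(\widehat G^T\mathsf B^{-1}\widehat G)^{-1}(1-\Gamma)^T,
\qquad 0\le M\le\tau^{-2},
\]
where $1-\Gamma$ maps $U$ into $V_0$. Next,
\[
\langle x,(\widehat G^T\mathsf B^{-1}\widehat G)^{-1}x\rangle
=\min\{\mathsf B(y):\widehat G^Ty=x\}.
\]
On the range of $\widehat G$ put $\mathsf C(y)=\min\{\mathsf B(y+z):z\in\ker\widehat G^T\}$.
Let $\mathsf A_U$ be the restriction of $\mathsf A$ to $U$, and let
$\widehat G^+=\sum_k\hat s_k^{-1}x_ky_k^T$. Weyl's inequality yields
\[
t_k^2\le s_k^{-2}\le t_k^2+\tau^{-2},\qquad
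t_k=\sigma_k\big(\mathsf A_U^{1/2}\,\widehat G^+\,\mathsf C^{1/2}\big).
\]
The eigenvalues of $\mathsf A_U$ and $\mathsf C$ lie in $[1,2\tau^{-2}]$, which proves
\eqref{elim1}.

For \eqref{elim2}, split $\widehat G^+$ after its $K$th term. The remaining terms change
$t_k$ by at most $2\tau^{-2}/\hat s_K$. On the first $K$ terms only the restrictions of
$\mathsf A_U$ and $\mathsf C$ to the spans of $x_1,\dots,x_K$ and $y_1,\dots,y_K$ matter.
These are within a factor $1\pm\zeta$ of $\beta_1$ and $\beta_2$.
\end{proof}

\subsection{Comparison with uniformly random subspaces}

Put $\nu=\min(a,d-a-m)$, $e=|d-2a-m|$, and $\psi_k=\arcsin\hat s_k$ for $k\le\nu$. If
$\widehat V$ were uniformly distributed, $\psi$ would have the Jacobi law
$\Jac(\nu,m,e)$, with density proportional to
\[
\prod_{i<j}(\sin^2\psi_j-\sin^2\psi_i)_+\ \prod_i\sin^m\psi_i\,\cos^e\psi_i
\qquad\text{on }(0,\pi/2)^\nu .
\]
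This law has a classical matrix model \cite{Mui}. Let $Y$ be a standard Gaussian
matrix of size $(2\nu+m+e)\times\nu$ and let $Y_1$ consist of its first $\nu+m$ rows.
Then the $\sin\psi_k$ are distributed as the singular values of $Y_1(Y^TY)^{-1/2}$.

We need two estimates for standard Gaussian matrices. In size $M'\times M$ with
$M'\ge M$, Rudelson and Vershynin \cite{RV} prove that
\[
\Prob\big(\sigma_1^\uparrow\le t(\sqrt{M'}-\sqrt{M-1})\big)\le(Ct)^{M'-M+1}+e^{-cM'}.
\]
In size $M\times M$, Wei \cite[Theorem 1.6]{Wei} proves that
$\Prob(\sigma_l^\uparrow>Ctl/\sqrt M)\le e^{-ctl}$ for $t>1$. Apply the first to $Y_1$ with
$k-1$ columns removed, and the second, with $l=r=m+k$, to $Y_1$ with $m$ columns
added. If $m,e=O(\nu)$, all singular values of $Y$ are of order $\sqrt\nu$ outside an
event of probability $Ce^{-c\nu}$. By interlacing, for $u\ge2$ and $k\le\nu$,
\begin{equation}\label{jac}
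\Prob\Big(\sin\psi_k<\frac r{Cu\nu}\Big),\ \ \Prob\Big(\sin\psi_k>\frac{Cur}\nu\Big)
\ \le\ \tfrac12u^{-r}+Ce^{-c\nu}\qquad\text{under }\Jac(\nu,m,e).
\end{equation}

We return to the true law of $\psi$. Let $H_W$ and $\Lambda_W$ be the compressions of
$H-\lambda_{p_+}$ and $\Lambda-\lambda_{p_+}$ to $W$, and put
\[
\omega=n^{-1}\|H_W\|\,\|\Lambda_W\| .
\]
This number depends only on the orbit $\{RHR^T:R\in O(W)\}$. Suppose that $W$ consists
of $d\ge\ell$ consecutive levels including $p_+$. Then \eqref{reg} and the usual bound on
the norm of a GOE block give, with probability at least $1-Ce^{-cd}$,
\begin{equation}\label{omega}
\omega\le Cd\,\big(d/n+\sqrt{d/n}\big).
\end{equation}

\begin{prop}\label{sandwich}
Condition on the orbit of $H$, and let $w\ge C\omega$ be an integer. In the
coordinatewise stochastic order:

\noindent(i) the law of $\psi$ dominates $\Jac(\nu,m,e+w)$;

\noindent(ii) if $d=8a$, $a\ge\max(m,4)$ and $w\le ca$, it is dominated by $\Jac(a,m,e-w)$.
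\end{prop}

\begin{proof}
Choose orthonormal vectors $x_1,\dots,x_\nu$ in $U$ and
$y_1,\dots,y_\nu,z_1,\dots,z_m$ in $W\ominus U$. Let $V_*$ be spanned by the $y_i$, the
$z_j$, and the orthogonal complement of the $x_i$ in $U$. Pick $H^*$ in the orbit with
$\widehat V=V_*$. The density of $H$ is proportional to $\exp(-\tr(H-\Lambda)^2/4n)$, and
$\Lambda$ preserves $W$. So the conditional law of $H$ is that of $RH^*R^T$, where $R$
has density proportional to $e^{\Phi(R)}$ with respect to Haar measure on $O(W)$, and
\[
\Phi(R)=\frac1{2n}\tr\big(RH^*_WR^T\Lambda_W\big).
\]
A second derivative of $\Phi$ along rotations with generators $\Xi,\Xi'$ is $1/2n$ times
a bounded number of traces. Each contains $\Xi,\Xi',H^*_W,\Lambda_W$ once, and its other
factors are orthogonal. Hence
\begin{equation}\label{hess}
|\partial_\Xi\partial_{\Xi'}\Phi|\le C\omega\,\|\Xi\|_\HS\|\Xi'\|_\HS .
\end{equation}

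Let $O_\psi$ be the product of the plane rotations that send $y_i$ to
$\cos\psi_i\,y_i+\sin\psi_i\,x_i$. Let $\mathcal K_1$ and $\mathcal K_2$ be the stabilizers of
$U$ and $V_*$ in $O(W)$. If $k_1,k_2$ are Haar distributed in these groups and $\psi$ has
law $\Jac(\nu,m,e)$, all independently, then $k_1O_\psi V_*$ is uniform and
$R=k_1O_\psi k_2$ is Haar distributed. The true law of $\psi$ therefore has density
proportional to $e^{\Psi}$ with respect to $\Jac(\nu,m,e)$, where
\[
\Psi(\psi)=\log\iint e^{\Phi(k_1O_\psi k_2)}\,dk_1\,dk_2,\qquad\psi\in\R^\nu .
\]
With moments taken for the tilted law of $(k_1,k_2)$ given $\psi$, we have
\begin{equation}\label{second}
\partial_i^2\Psi=\E\,\partial_i^2\Phi+\operatorname{Var}(\partial_i\Phi).
\end{equation}

(i) The reflection $x_i\mapsto-x_i$ belongs to both groups, and conjugating $O_\psi$ by
it changes the sign of $\psi_i$. So $\Psi$ is even in each variable. By \eqref{hess} and
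\eqref{second}, $\partial_i^2\Psi\ge-C\omega$. Thus $\partial_i\Psi\ge-w\tan\psi_i$ for
$0\le\psi_i<\pi/2$. This says that the density with respect to $\Jac(\nu,m,e+w)$ is
increasing in each variable.

The Jacobi density $p$ satisfies $p(\psi\vee\psi')p(\psi\wedge\psi')\ge p(\psi)p(\psi')$,
because each of its factors does. By the FKG inequality for densities \cite{KR},
increasing functions are then positively correlated. This proves (i).

(ii) Now $\nu=a$. Condition also on the connected components of $k_1$ and $k_2$, and
restrict the integral defining $\Psi$ to them. We claim that $\Psi$ is still even.
Diagonal sign matrices commute with $\Lambda_W$ and meet every component of
$\mathcal K_1$, so $\Psi$ does not depend on the component of $k_1$. Compose the
reflection in $x_i$ with the reflection in a vector of $W$ orthogonal to $U+V_*$. The
result lies in $\mathcal K_1$ and in the identity component of $\mathcal K_2$, and it
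changes the sign of $\psi_i$. This proves the claim.

In the Hilbert--Schmidt metric, our pair of components is isometric to a product of
four groups $SO(j)$ with $j\ge a$. Its Ricci curvature is at least $(a-2)/4$. Fix any
$O\in O(W)$ and consider the law proportional to $e^{\Phi(k_1Ok_2)}\,dk_1dk_2$. By
\eqref{hess} and $C\omega\le ca$, the Bakry--\'Emery criterion \cite[Section 4.4]{AGZ}
applies to it. For $L$-Lipschitz $f$ this gives
\begin{equation}\label{BE}
\operatorname{Var}f\le CL^2/a,\qquad \Prob(|f-\E f|>Lt)\le2e^{-cat^2}.
\end{equation}
By \eqref{hess}, $\partial_i\Phi$ is $C\omega$-Lipschitz in $(k_1,k_2)$. So \eqref{second}
gives $\partial_i^2\Psi\le C\omega+C\omega^2/a\le C'\omega$, and
$\partial_i\Psi\le w\tan\psi_i$. The density with respect to $\Jac(a,m,e-w)$ is
decreasing, and the FKG inequality proves (ii).
\end{proof}

\subsection{Order of the large angles}\label{largeorder}

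We finish the proof of Theorem \ref{order}. By Section \ref{smallorder} we may assume
$r\le C_0n$, so that $n$ is at least a large multiple of $\ell$. The \emph{window of size
$a$} will mean that $W$ and $U$ correspond to the indices $(p_+-a,p_++7a]$ and
$(p_+-a,p_+]$. Then $F_-$ corresponds to the rest of $I$, and $F_+$ to all other indices.

\emph{Upper bound.} It suffices to show that $s_k\ge r/(Cun)$. Let $C_1\ge C_0$ be a
large constant, and let $c_1\le\alpha^2$ be small compared with $\alpha/C_1$.

If $n\ge c_1N$, take $W=\R^N$. Then $\hat s_k=s_k$ and $\nu\ge\alpha N$, and
$\omega\le CN$ by \eqref{omega}. Proposition \ref{sandwich}(i) and \eqref{jac} give the
claim.

If $n<c_1N$, there is one boundary by \eqref{star}. Take the window of size
$a=\lceil C_1n\rceil$. Then \eqref{three} gives $\tau\ge1/2$ and \eqref{omega} gives
$\omega\le Ca$, outside an event of probability $Ce^{-cn}$. The claim follows from
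Proposition \ref{sandwich}(i), \eqref{jac} and \eqref{elim1}.

\emph{Lower bound.} Take the window of size $a=\lfloor c_2n\rfloor$. For $c_2$ small,
\eqref{omega} gives $\omega\le C\sqrt{c_2}\,a$, so Proposition \ref{sandwich}(ii) applies
when $r\le a$. Thus
\[
s_k\le\hat s_k\le Cur/n
\]
with probability at least $1-\frac12u^{-r}-Ce^{-cn}$. No bound on $\tau$ is needed here,
so \eqref{star} is not used.

Let $c_3$ be small and suppose that $r\le c_3n$. Apply the last bound with $u=2$ and with
$k$ increased until $m+k=\lfloor c_3n\rfloor$. It shows that $s_k\le1/2$ with probability
at least $1-Ce^{-cn}$. Hence $\tan\theta_k\ge1/(2s_k)\ge n/(Cur)$.

Finally, if $c_3n<r\le C_0n$, increase $k$ until $m+k=\lceil C_0n\rceil$. This multiplies
$r$ by a bounded factor and can only decrease $\theta_k$. Section \ref{smallorder} then
gives $\tan\theta_k\ge c$. \qed

\subsection{The hard edge}

We prove Theorem \ref{hard}. Let $\eta\to0$ slowly, take the window of size $a$, and set
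\[
a=\lceil\eta n\rceil,\qquad K=\lceil\eta^5a\rceil,\qquad k_0=\lceil\eta^8a\rceil .
\]
``Slowly'' means that $a\gg\ell$, that $\eta^9\gg n^{-1/8}$, and that the quarter circle
law for a Gaussian matrix $Y_1$ of size $(a+m)\times a$ holds with an error $o(\eta^8)$
in Kolmogorov distance. All three hold for fixed $\eta$, so such a sequence exists.
Estimates below hold with probability tending to one, and $o(1)$ is meant in
probability.

\emph{Step 1: $\tau\ge c\eta$.} With one boundary, apply Theorem \ref{order} with $k=1$
and $u=2$ to the pair $(F_-,V_1)$, and to the pair $(F_+,V_1^\perp)$ after changing $H$
into $-H$. In both pairs the dimensions differ by an amount of order $a$. If
$\varepsilon\ge\alpha$, use the argument with $W=\R^N$ from Section \ref{largeorder} for
the same pairs. That argument does not need the index sets to be intervals.

\emph{Step 2: the angles inside the window.} By \eqref{omega}, both parts of
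Proposition \ref{sandwich} apply with $w=O(\sqrt\eta\,a)$. So $\psi$ lies between two
laws $\Jac(a,m,e')$ with $e'=6a+o(a)$. By \eqref{jac}, $\psi_K$ is of order $\eta^5$ and
$\psi_{2k_0}$ is of order $\eta^8$.

In the matrix model of either law, the $1/\sin\psi_k$ are the singular values of
$(Y^TY)^{1/2}Y_1^+$. Consider the span of the $K$ lowest right singular vectors of $Y_1$.
On it $Y^TY=7a(1+o(1))$, because $K=o(a)$ and the other $7a+o(a)$ rows of $Y$ are
independent of $Y_1$. Split $Y_1^+$ after $K$ terms, as in Lemma \ref{elim}. The remainder
contributes $O(a/K)=o(a/k_0)$. Hence
$\sin\psi_k=(1+o(1))\,\sigma_k^\uparrow(Y_1)/\sqrt{7a}$ for $k\le2k_0$.

The two Jacobi laws thus have the same limits, and the stochastic order transfers
them to the true law. The quarter circle density at $0$ is $2/\pi$. We obtain
\begin{equation}\label{hat}
(\sqrt7\,a\,\hat s_k)_{k\ge1}\to(\xi^{(m)}_k)_{k\ge1},\qquad\quad
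\sqrt7\,a\,\hat s_k=(1+o(1))\frac{\pi k_0}2\quad\text{if }k/k_0\to1,
\end{equation}
the first limit being in the sense of finite dimensional laws.

\emph{Step 3: the distant levels contribute a scalar.} Use the notation of the proof of
Proposition \ref{sandwich}. Condition on the orbit, on the two components and on
$\psi$, and let $\mathsf A,\mathsf B$ be the forms of $H^*$. The singular vectors of
$\widehat G$ are $k_1x_i$ and $k_1O_\psi y_i$, and the vectors $k_1O_\psi z_j$ span
$\ker\widehat G^T$. The two restricted forms in Lemma \ref{elim} are therefore
\begin{align*}
x&\mapsto\mathsf A(k_2^TO_\psi^Tx)&&\text{on }S_1=\operatorname{span}(x_1,\dots,x_K),\\
y&\mapsto\mathsf B(k_2^Ty)&&\text{on }S_2=\operatorname{span}(y_1,\dots,y_K,z_1,\dots,z_m).
\end{align*}
We may drop $O_\psi^T$ from the first at the cost $O(\eta^{-2}\psi_K)$. For a unit vector
$x\in S_1$, the function $f_x(k_2)=\mathsf A(k_2^Tx)$ is $C\eta^{-2}$-Lipschitz.

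We first show that $\E f_x$ hardly depends on $x$. Let $g$ be a rotation in a plane of
$S_1$. It lies in the identity components of both $\mathcal K_1$ and $\mathcal K_2$. Write
$\E_O$ for the law in \eqref{BE}. The change of variables
$(k_1,k_2)\mapsto(k_1g^{-1},gk_2)$ gives
\[
\E_{O_\psi}f_{gx}=\E_{g^{-1}O_\psi g}\,f_x .
\]
The plane rotations of $O_\psi$ with $i>K$ commute with $g$. The product of the others is
within $\psi_K$ of the identity in operator norm. Since $\|g-1\|_\HS\le C$, we get
$\|g^{-1}O_\psi g-O_\psi\|_\HS\le C\psi_K$. Join these two matrices by a unit speed geodesic
$O(t)$ of length at most $C\psi_K$. By \eqref{hess} and \eqref{BE},
\[
\Big|\frac d{dt}\E_{O(t)}f_x\Big|=|\operatorname{Cov}(f_x,\partial_t\Phi)|
\le C\eta^{-2}\,\frac\omega a\le C\eta^{-2}.
\]
So $\E f_x$ varies by $O(\eta^{-2}\psi_K)=O(\eta^3)$ over the unit sphere of $S_1$.

Next apply the tail bound in \eqref{BE} on a $1/4$-net of this sphere, with at most
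$9^K$ points. It shows that the quadratic form $x\mapsto f_x-\E f_x$ has norm
$O(\eta^{-2}\sqrt{K/a})=O(\sqrt\eta)$. The same two arguments apply to $\mathsf B$ on $S_2$.

Thus \eqref{elim2} holds with $\zeta=O(\sqrt\eta)$ and random $\beta_1,\beta_2\ge1$. Its last
term is $O(\eta^{-7})$, whereas $1/\hat s_k\ge c\eta^{-8}$ for $k\le2k_0$. Hence
\begin{equation}\label{ratio}
\frac{s_k}{s_{k_0}}=(1+o(1))\,\frac{\hat s_k}{\hat s_{k_0}}\qquad\text{uniformly in }k\le2k_0 .
\end{equation}

\emph{Step 4: the scale.} Appendix \ref{appC} deduces from \eqref{hat} and \eqref{ratio}
that $s_{k_0}=(1+o(1))\bar s$ for a deterministic $\bar s$ of order $k_0/n$. Put
$\gamma_N=\pi k_0/(2\bar s)$. Then \eqref{hat} and \eqref{ratio} give
$\gamma_Ns_k=(1+o(1))\sqrt7\,a\,\hat s_k$ for fixed $k$, and the theorem follows. \qed

\section{Conclusion \& open problems}\label{conclusion}

For a regular spectrum cut at one point of the bulk, a GOE perturbation affects the
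spectral subspace through the number $n=N\varepsilon^2$. Without a margin, about $n$
directions turn by an angle of order one, and the worst of them behave like the
smallest singular values of a Gaussian matrix of dimension comparable to $n$. The
following directions obey perturbation theory, with $\sin^2\theta_k$ proportional to
$n/k$ for $n\ll k\ll N$.

Several questions remain open. With two boundaries, $\varepsilon\to0$ and $m+k\lesssim n$,
we have proved only the lower bound of Theorem \ref{order}, because we do not control
the coupling between the nearly lost directions at the two boundaries. We have not
identified $\gamma_N/n$ or shown that it converges. Finally, Section \ref{goe} uses the
Gaussian density in an essential way. It would be interesting to extend it to Wigner
perturbations and to the empirical covariance matrices also considered in \cite{AB1}.

\appendix

\section{Proof of Lemma \ref{arctan}}\label{appA}

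A direct resolvent expansion loses a logarithm, which comes from the distant levels.
We isolate it in the scalar $\chi$ by a triangular factorization, of the kind used to
renormalize Nelson-type Hamiltonians \cite{LS}.

Put $\widetilde\Lambda=(\Lambda-\lambda_q)/r$ and reorder the coordinates by increasing
$|\lambda_i-\lambda_q|$. Write $\sqrt n\,X/r=L+L^T$ with $L$ lower triangular in this order.
Let $\pi_0$ be the projector on $\{|\widetilde\Lambda|\le1\}$, and let $\pi_j$ be the projector
on $\{2^{j-1}<|\widetilde\Lambda|\le2^j\}$ for $j\ge1$. By \eqref{reg}, $\pi_{\le j}$ has rank
at most $3A2^jr$.

\emph{Probabilistic input.} The matrix $\pi_jL=\pi_jL\pi_{\le j}$ has independent centred
sub-Gaussian entries. The standard norm bound \cite[Theorem 4.4.5]{Ver} gives
\begin{equation}\label{A1}
\|\pi_jL\|\le C\kappa\,2^{j/2}
\end{equation}
outside an event of probability $2\exp(-2^jr)$.

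For $j\ge1$ put $S_j=L^T\pi_j\widetilde\Lambda^{-1}L$ and
$b_j=nr^{-2}\tr(\pi_j\widetilde\Lambda^{-1})$. Then $\|S_j\|+|b_j|\le C\kappa^2$. Let $i<j$ and
let $v$ be a unit vector in the range of $\pi_{\le i}$. Then $\langle v,S_jv\rangle-b_j$ is a
sum of at most $3A2^jr$ independent centred variables, one for each row. Each has
subexponential norm at most $C\kappa^2/(2^jr)$. Bernstein's inequality and a net with at
most $9^{3A2^ir}$ points give
\begin{equation}\label{A2}
\|\pi_{\le i}(S_j-b_j)\pi_{\le i}\|\le C\kappa^2\,2^{-(j-i)/4}
\end{equation}
outside an event of probability $2\exp(-2^{(i+j)/2}r)$. All these probabilities sum to at
most $Ce^{-cr}$. The rest of the proof is deterministic.

\emph{Weighted bounds.} Let $S=\sum_jS_j$ and $b=\sum_jb_j$. By \eqref{A2} and the bound on
$S_j$ for $j\le i$, we have $\|\pi_{\le i}(S-b)\pi_{\le i}\|\le C\kappa^2(i+1)$. Let
$D=\sum_j2^{j/4}\pi_j$. Since $D^{-1}=(1-2^{-1/4})\sum_i2^{-i/4}\pi_{\le i}$, it follows that
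\[
\|D^{-1}(S-b)D^{-1}\|\le C\kappa^2 .
\]
For $y\ge1$ let $M=(\widetilde\Lambda-\mathrm iy)^{-1}$, so that $\|M\pi_j\|\le C/(y+2^j)$. With
\eqref{A1} this gives
\begin{gather*}
\|ML\|\le C\kappa y^{-1/2},\qquad \|DML\|\le C\kappa y^{-1/4},\\
\|DM\|\le Cy^{-3/4},\qquad\|DMD\|\le Cy^{-1/2}.
\end{gather*}
For $j\ge1$ we also have $\|(M-\widetilde\Lambda^{-1})\pi_j\|\le C2^{-j}y/(y+2^j)$. Hence
$\|L^TML-S\|\le C\kappa^2\log(2y)$, and $Y=L^TML-b$ satisfies
\[
\|D^{-1}YD^{-1}\|\le C\kappa^2\log(2y).
\]

\emph{Factorization.} Set $\chi=rb$ and $\widetilde H=(H+\chi-\lambda_q)/r$. Then
\[
\widetilde H-\mathrm iy=B-Y,\qquad B=(1+L^TM)\,M^{-1}\,(1+ML).
\]
For small $\kappa$, the matrices $(1+ML)^{-1}$ and $D(1+ML)^{-1}D^{-1}$ and their transposes
have norm at most $2$. Therefore
\[
\|DB^{-1}\|+\|B^{-1}D\|\le Cy^{-3/4},\qquad\|DB^{-1}D\|\le Cy^{-1/2}.
\]
The Neumann series for $(B-Y)^{-1}$ converges, and its terms after the first have total
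norm at most $C\kappa^2y^{-3/2}\log(2y)$. Expanding the two outer factors of $B^{-1}$, we
obtain
\[
(\widetilde H-\mathrm iy)^{-1}=M-M(L+L^T)M+O\big(\kappa^2y^{-3/2}\log(2y)\big),
\]
where $\|M(L+L^T)M\|\le C\kappa y^{-3/2}$. Now take real parts and integrate, using
$\arctan x=\int_1^\infty\operatorname{Re}(x-\mathrm iy)^{-1}dy$. The left side gives $F_1$, and the
first two terms on the right give $F_0$ and $\dot F$. Both bounds of the lemma follow. \qed

\section{The inverse square tail}\label{appB}

We prove Theorem \ref{small}(ii). Scale invariance will give the form of the tail, and
the first moment will give the constant.

For $0<a<b$ consider the matrix
\[
Y^{a,b}=\Big(\frac{\sqrt k\,X'_{ij}}{i+j}\Big)_{ak<i,j\le bk},
\]
where the $X'_{ij}$ are independent copies of $X_{12}$. By Girko's theorem \cite{HLN},
$k^{-1}\sum_j\delta_{\sigma_j(Y^{a,b})^2}$ converges to a deterministic measure of mass $b-a$.
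Let $\mathcal N_{a,b}(s)$ be the mass that it gives to $(s,\infty)$. This function increases
with the interval $[a,b]$. Replacing $k$ by $tk$ shows that
$\mathcal N_{ta,tb}(s/t)=t\,\mathcal N_{a,b}(s)$.

Apply the third bound of \eqref{three} to equally spaced levels. It shows that
$\|Y^{a,b}\|\le C/\sqrt a$. For $a'<a<b<b'$, it also shows that the rows and columns of
$Y^{a',b'}$ beyond $bk$ contribute at most $C/\sqrt b$ in norm. Those below $ak$ contribute
at most $2ak$ in rank. So
\[
\mathcal N_{a',b'}\big((\sqrt s+C/\sqrt b)^2\big)\le\mathcal N_{a,b}(s)+2a .
\]
Hence $\sup_{a,b}\mathcal N_{a,b}(s)$ is finite, and by scaling it equals $c_*/s$ for some
$c_*$. Moreover
\begin{equation}\label{B1}
\frac{c_*}{(\sqrt s+C/\sqrt b)^2}-2a\le\mathcal N_{a,b}(s)\le\frac{c_*}s .
\end{equation}
The function $\mathcal N_{1,b}$ is at most $b$ and vanishes for $s>C$. So \eqref{B1} gives
$\int_0^\infty\mathcal N_{1,b}=c_*\log b+O(1)$ as $b\to\infty$. This integral is also the first
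moment of the limit measure, which is
\[
\iint_{[1,b]^2}\frac{dx\,dy}{(x+y)^2}=\log b+O(1).
\]
Therefore $c_*=1$.

We turn to the overlap matrix. Enlarge each margin to $\lceil ak\rceil$, a change of rank
$O(ak)$. Apply Theorem \ref{small}(i) with $h=\lfloor\alpha ak/2\rfloor$. Its error is
$o(\sqrt{n/k})$. Let $Z^\circ$ be the part of $Z$ whose rows lie outside $I$, whose columns
lie in $I$, and whose indices are at a distance in $(ak,bk]$ from a boundary. By
\eqref{three}, $Z_{\pm h}-Z^\circ$ is the sum of a matrix of rank $O(ak)$ and a matrix of norm
at most $C\sqrt{n/(bk)}$.

By \cite[Theorem 4.4.5]{Ver}, the blocks of $Z^\circ$ that join different boundaries have
norm $O(\sqrt{nk}/N)=o(\sqrt{n/k})$. By the same bound and the hypothesis on the
spacings, the block at $p_\pm$ equals, up to sign, a copy of $\rho_\pm\sqrt{n/k}\,Y^{a,b}$ plus
a matrix of norm $o(\sqrt{n/k})$. Let $N\to\infty$, and then $a\to0$ and $b\to\infty$ in
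\eqref{B1}. For every $s>0$ we get
\[
\frac1k\,\#\{j:\sin^2\theta_j>sn/k\}\longrightarrow\frac{\rho_-^2+\rho_+^2}s
\]
in probability. Taking $s$ on either side of $\rho_-^2+\rho_+^2$ completes the proof. \qed

\section{The hard edge scale is deterministic}\label{appC}

We justify Step 4 of the proof of Theorem \ref{hard}. The plan is to replace $\Pi^1_J$ by a
Lipschitz function of $H$ and to use Gaussian concentration.

Let $\mu_i$ be the eigenvalues of $H$, let $q$ be a nonzero endpoint of $J$, and let $E$ be a
median of $\mu_q$. Put $t=n^{3/4}$ and $\mathcal E=[E-t,E+t]$. The eigenvalue $\mu_q$ is a
$\sqrt{2n}$-Lipschitz function of independent standard Gaussians. So $\mu_q\in\mathcal E$ with
probability tending to one.

We bound the number of eigenvalues in $\mathcal E$. If $n\ge c_1N$, let $\Pi=1$. Otherwise let
$\Pi$ be the coordinate projector on the indices within $C_1n$ of $q$. In both cases $\Pi$
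has rank $O(n)$. Put $\Pi_{ij}=\langle\phi_i^1|\Pi|\phi^1_j\rangle$. With probability tending to
one, $\Pi_{ii}\ge1/2$ whenever $|i-q|\le n$; in the second case this follows from
\eqref{three}.

Let $g$ be smooth and nondecreasing, with $|g|\le1$ and with slope $1/(2t)$ on $\mathcal E$.
Gaussian integration by parts gives
\begin{align*}
Cn^{3/2}\ge\E\tr\big(\Pi X\Pi\,g(H)\big)
&=\sqrt n\,\E\sum_{i,j}g[\mu_i,\mu_j]\big(\Pi_{ii}\Pi_{jj}+\Pi_{ij}^2\big)\\
&\ge\frac{\sqrt n}{2t}\,\E\Big(\sum_{\mu_i\in\mathcal E}\Pi_{ii}\Big)^2 .
\end{align*}
The indices $i$ with $\mu_i\in\mathcal E$ are consecutive and include $q$. Their number is
therefore $O(n^{7/8})$ in probability, which is $o(k_0)$.

Let $f$ be the deterministic function that passes linearly between $0$ and $1$ across the
interval $\mathcal E$ of each boundary, equals $1$ on the side of $J$, and is constant
elsewhere. For some deterministic $j=o(k_0)$, the matrix $f(H)-\Pi^1_J$ has rank at most $j$
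with probability tending to one. Hence $\tilde s=\sigma^\uparrow_{k_0}(f(H)|_{V_0})$ lies between
$s_{k_0-j}$ and $s_{k_0+j}$. By \eqref{hat} and \eqref{ratio}, $\tilde s=(1+o(1))s_{k_0}$. By
Theorem \ref{order}, this is of order $k_0/n\asymp\eta^9$.

Finally, $\|f(H)-f(H')\|_\HS\le(2t)^{-1}\|H-H'\|_\HS$ for symmetric matrices $H,H'$. So
$\tilde s$ is a $Cn^{-1/4}$-Lipschitz function of standard Gaussians. Since
$n^{-1/4}\ll\eta^9$, we have $\tilde s=(1+o(1))\bar s$, where $\bar s$ is a median of $\tilde s$.
\qed

\end{document}
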